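\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\CostLim}{CostLim}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{When hierarchical clustering with Dasgupta's cost\\ recovers the cluster tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dasgupta's cost is a standard objective function for the hierarchical clustering of a similarity graph. We ask what its minimizers estimate when the graph is a $k$-nearest neighbor graph or an $r$-neighborhood graph on a growing sample from a density in dimension $d\ge2$. We prove that the optimal cost converges and that optimal trees converge, along subsequences, to the solutions of a variational problem on nested partitions. The limit is not the cluster tree of the density. This can be repaired in the construction of the graph. If edges are weighted by the power $\beta_n\ge 0$ of a density estimate, then for every non-constant density in our setting the optimal trees recover the cluster tree if and only if $\beta_n\to\infty$, no matter how slowly. For a large fixed exponent $\beta$ and Lipschitz densities, the valley depth needed to guarantee that two density clusters are separated is of exact order $(\log\beta)/\beta$.
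\end{abstract}

\section{Introduction}

A hierarchical clustering arranges data points in a tree of nested groups. There are two established ways to say which tree is the right one. In the statistical approach the points are drawn from a density, and the target is the \emph{cluster tree} formed by the connected components of its level sets. In the optimization approach the points are the vertices of a similarity graph, and the target is the tree that minimizes an objective function.

The first approach has a well-developed consistency theory. Hartigan (1981) defined consistency for the cluster tree and showed that single linkage lacks it in dimension $d\ge2$. Consistent procedures based on neighborhood graphs are analyzed in Chaudhuri et al.\ (2014), and stronger notions of convergence in Eldridge et al.\ (2015).

The second approach is dominated by the cost function of Dasgupta (2016), which charges each edge its weight times the size of the smallest cluster containing it. Much is known about approximating the minimum (Roy and Pokutta, 2017; Charikar and Chatziafratis, 2017). There are also guarantees for random graphs with a planted structure, namely planted partitions (Dasgupta, 2016) and hierarchical block models (Cohen-Addad et al., 2019). For a sample from a density, however, two basic questions have to our knowledge remained open. Do the optimal trees approach a limit as the sample grows? And do the two approaches agree, that is, does minimizing the cost recover the cluster tree?

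For flat clusterings the analogue of the first question is well understood. Maier et al.\ (2013) computed the limit of the cut along a fixed hyperplane, and found that it integrates a different power of the density on each of the two standard graphs. Convergence of minimizers was obtained by variational methods (Garc\'ia Trillos and Slep\v{c}ev, 2016) for balanced cuts (Garc\'ia Trillos et al., 2016; Garc\'ia Trillos, 2019) and for modularity (Davis and Sethuraman, 2018). These results concern a bounded number of clusters, whereas a tree has clusters on all scales.

We answer both questions. First we identify the limit of the optimal trees. It minimizes a density-weighted perimeter, integrated over the levels of the hierarchy. Then we compare optimal trees with the cluster tree. On unweighted graphs the two are incompatible: trees that recover the cluster tree are not even within a constant factor of the optimal cost. But the power of the density in the perimeter can be raised by weighting the edges, and we determine exactly when this suffices. If the exponent is much larger than $\log n$, a single heavy edge outweighs all edges at distinctly lower density, and recovery is not surprising. Our point is that no growth condition is needed. Any given valley of the density is resolved, without a single misplaced point in the two clusters, by an exponent that does not depend on $n$.

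Section~\ref{sec:def} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} describes a density on which optimal trees cut through the density clusters. The proofs are collected in Section~\ref{sec:proofs}.

\section{Definitions and assumptions}\label{sec:def}

Let $V=\{x_1,\dots,x_n\}\subset\R^d$ be the sample and $\mu_n$ its empirical measure. We call $\mu_n(U)$ the \emph{mass} of $U$. A \emph{tree} $T$ is a family of non-empty subsets of $V$, called clusters, that contains $V$ and all singletons and in which any two members are nested or disjoint. For $A\subseteq\R^d$ let $T[A]$ be the smallest cluster containing $A\cap V$, or the empty set if $A\cap V=\emptyset$. For an undirected graph on $V$ with edge weights $w_e$, Dasgupta's cost is
\[
\mathrm{cost}(T)=\sum_e w_e\,\#T[e].
\]
A tree is \emph{optimal} if it minimizes the cost. Adding clusters never increases the cost, so optimal binary trees are optimal in this sense.

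Let $\eta_d$ be the volume of the unit ball and $B(x,r)$ the closed ball around $x$. We consider two types of graph. Each has a length scale $\eps=\eps_n$ and a function $\rho$, defined in terms of the density $p$, such that the neighborhood radius at $x$ is about $\eps\rho(x)$.
\begin{itemize}
\item The \emph{$r$-graph} joins points at distance at most $r_n$. Here $\eps=r_n$ and $\rho=1$.
\item The \emph{kNN graph} joins two points if one is among the $k_n$ nearest neighbors of the other. The results also hold for the mutual version. Here $\eps=(k_n/(n\eta_d))^{1/d}$ and $\rho=p^{-1/d}$.
\end{itemize}
Given a positive density estimate $\hat p_n$ and an \emph{exponent} $\beta$, the edge $e=\{x,y\}$ has weight
\[
w_e=\big(\hat p_n(x)\,\hat p_n(y)\big)^{\beta/2}.
\]
The case $\beta=0$ is the unweighted graph. Weights of this form, with negative exponents, are familiar from diffusion maps (Coifman and Lafon, 2006).

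The following \textbf{assumptions hold throughout.}
{\em
\begin{itemize}
\item The dimension is $d\ge2$, and $D\subset\R^d$ is compact and convex with non-empty interior.
\item The points are drawn independently from a distribution $\mu$ on $D$ whose density $p$ is continuous and positive on $D$. We write $h=\log p$.
\item We have $\eps\to0$ and $n\eps^d/\log n\to\infty$. For the kNN graph this means $k_n/n\to0$ and $k_n/\log n\to\infty$.
\item Almost surely $\max_{x\in V}|\hat p_n(x)-p(x)|\to0$.
\end{itemize}}
By Lemma~\ref{lem:graph} below, one admissible choice of $\hat p_n(x)$ is the maximum of $\mu_n(B(y,\eps))/(\eta_d\eps^d)$ over $y\in V\cap B(x,\sqrt\eps)$. The maximum removes the bias at the boundary of $D$.

A \emph{density cluster} is a connected component of a level set $\{h\ge\lambda\}\subseteq D$. A tree \emph{separates} $A$ and $A'$ if $T[A]\cap T[A']=\emptyset$. We use two notions of success for a sequence of trees $T_n$.
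\begin{itemize}
\item It is \emph{Hartigan consistent} if any two distinct components of a level set are almost surely separated by $T_n$ for all large $n$.
\item It \emph{recovers the cluster tree} if $\mu_n(T_n[A]\setminus A)\to0$ almost surely for each density cluster $A$.
\end{itemize}

\section{Main results: Limits of optimal trees and recovery of the cluster tree}\label{sec:main}

We rescale the cost by setting $\sigma=\eta_{d-1}/(d+1)$ and
\[
\Cost_n(T)=\frac{\mathrm{cost}(T)}{\sigma n^3\eps^{d+1}},\qquad \Opt_n=\min_T\Cost_n(T).
\]
The construction of the graph enters the limit through the function $\varphi=p^{2+\beta}\rho^{d+1}$:
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
Graph & $\eps$ & $\varphi$\\ \hline\hline
$r$-graph & $r_n$ & $p^{2+\beta}$\\ \hline
kNN graph & $(k_n/(n\eta_d))^{1/d}$ & $p^{1-1/d+\beta}$\\ \hline
\end{tabular}
\end{center}
For a countable measurable partition $\cP$ of $D$ let
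\[
\Per(\cP)=\frac12\sum_{E\in\cP}\int_{\partial^*E}\varphi\,d\mathcal H^{d-1},
\]
where $\partial^*E$ is the reduced boundary of $E$ in the interior of $D$. The value is infinite if some class does not have finite perimeter.

A \emph{hierarchy} $H$ is a family of such partitions $\cP_t$, indexed by the rational $t\in(0,1)$, with two properties: every class of $\cP_t$ has $\mu$-measure at most $t$, and $\cP_s$ refines $\cP_t$ up to null sets if $s<t$. The function $t\mapsto\Per(\cP_t)$ is non-increasing, so its rational values determine
\[
\CostLim(H)=\int_0^1\Per(\cP_t)\,dt .
\]
Let $u_H(z,z')$ be the infimum of the $t$ for which $z$ and $z'$ lie in the same class of $\cP_t$, or $1$ if there is no such $t$.

\begin{theorem}[Limit of optimal trees]\label{thm:limit}
Fix $\beta\in\R$. Then $\CostLim$ attains its minimum, which is positive and finite, and almost surely the following statements hold.
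\begin{itemize}
\item $\Opt_n\to\min_H\CostLim(H)$.
\item There are maps $\pi_n:D\to V$ with $|\pi_n(z)-z|\to0$ and $n\mu(\pi_n^{-1}(x))\to1$, uniformly in $z\in D$ and $x\in V$, with the following property. If $\Cost_n(T_n)/\Opt_n\to1$, then the functions
\[
u_n(z,z')=\mu_n\big(T_n[\{\pi_n(z),\pi_n(z')\}]\big)
\]
are relatively compact in $L^1(\mu\otimes\mu)$, and each limit point is $u_H$ for a minimizer $H$.
\end{itemize}
\end{theorem}

Subsequences are needed because the minimizer need not be unique. The next theorem compares optimal trees with the cluster tree. Its criterion holds for each individual density.

\begin{theorem}[Recovery of the cluster tree]\label{thm:iff}
Let $p$ be non-constant on $D$, and let the graphs have exponents $\beta_n\ge0$.
\begin{itemize}
\item If $\beta_n\to\infty$, every sequence of optimal trees recovers the cluster tree and is Hartigan consistent.
\item If $\beta_n$ is bounded along a subsequence, every sequence of trees that recovers the cluster tree satisfies $\Cost_n(T_n)/\Opt_n\to\infty$ almost surely along this subsequence.
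\end{itemize}
In particular, optimal trees recover the cluster tree if and only if $\beta_n\to\infty$.
\end{theorem}

Finally we quantify what a fixed exponent achieves. Two connected sets $A,A'$ are \emph{$a$-apart} if, for some $\lambda$, both lie in $\{h\ge\lambda\}$ and they lie in different components of $\{h\ge\lambda-a\}$. Fix $D$ and $L>0$. The \emph{resolution} $a(\beta)$ is the infimum of all $a>0$ with the following property: for every density with $L$-Lipschitz $h$, almost surely for all large $n$, every optimal tree separates all pairs of sets that are $a$-apart.

\begin{theorem}[Resolution of a fixed exponent]\label{thm:res}
We have $a(\beta)>0$ for every $\beta\ge0$. There are $c,C,\beta_0>0$, depending only on $D$ and $L$, such that
\[
c\,\frac{\log\beta}{\beta}\le a(\beta)\le C\,\frac{\log\beta}{\beta}\qquad\text{for all }\beta\ge\beta_0 .
\]
\end{theorem}

These results can be read as follows. The cost trades the area of a cutting surface against the density on it. With a fixed exponent, a small surface through a density cluster can be cheaper than a large surface along a valley. A valley of depth $a$ lowers the price per unit area by a factor of about $e^{-\beta a}$, while the Lipschitz condition allows it to have area of order $1/a$. The two effects balance when $a$ is of order $(\log\beta)/\beta$.

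\section{An example where optimal trees cut through density clusters}\label{sec:ex}

Hartigan consistency only asks for separation, so one might hope that it survives on unweighted graphs. It does not. After a change of units assume $[0,1]^d\subseteq D$. For $N\ge4$ let $I_i=[i/N,(i+\frac12)/N]$, $0\le i<N$, and define two interlocking combs in $[0,1]^d$:
\[
A=\{z_2\le\tfrac18\}\cup\bigcup_{i\text{ even}}\{z_1\in I_i,\ z_2\le\tfrac34\},\qquad
A'=\{z_2\ge\tfrac78\}\cup\bigcup_{i\text{ odd}}\{z_1\in I_i,\ z_2\ge\tfrac14\}.
\]
Their distance is at least $1/(2N)$. Put $a=L/(8N)$ and
\[
h(z)=h_0-\min\{L\dist(z,A\cup A'),\,a\},
\]
where $h_0$ normalizes the density. Then $h$ is $L$-Lipschitz. The combs are the two components of $\{h\ge h_0\}$, and they are $a/2$-apart.

\begin{proposition}\label{prop:comb}
There is $c>0$, depending only on $D$ and $L$, such that for every $N\ge4$ and $b>0$ the following holds almost surely for large $n$. For all $\beta\in[0,b]$, every tree that separates $A$ and $A'$ satisfies $\Cost_n(T)\ge cNe^{-\beta a}\Opt_n$.
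\end{proposition}

Thus for any bound on the exponents and any approximation factor there is a density, arbitrarily close to uniform and with only two modal regions, on which all trees within this factor of the optimum fail. Together with Theorem~\ref{thm:iff}, this shows that optimal trees are Hartigan consistent for all densities in our setting if and only if $\beta_n\to\infty$.

\section{Outlook}

Whether Dasgupta's cost agrees with the density-based view of clustering is decided by the edge weights. Our results leave several questions open.

The positive parts of Theorems~\ref{thm:iff} and~\ref{thm:res} concern exact minimizers, which are NP-hard to compute on general graphs (Dasgupta, 2016). The proof uses only that two kinds of modification do not improve the tree. It would be useful to turn these into an efficient local search.

We show that the smallest cluster containing a density cluster has $o(n)$ additional points. We do not exclude a few points of much lower density among them, so we do not claim convergence in the merge distortion metric of Eldridge et al.\ (2015). Finally, the case $d=1$ needs a different analysis, because $\Per(\cP_t)$ is then at least of order $1/t$ and $\CostLim$ is infinite.

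\section{Proofs}\label{sec:proofs}

Constants $c,C>0$ may change from line to line. Unless stated otherwise they depend only on $D$ and on upper and lower bounds for $p$. For a set $F$ of edges we write
\[
\|F\|=\frac{\#F}{\sigma n^2\eps^{d+1}},\qquad w(F)=\frac{\sum_{e\in F}w_e}{\sigma n^2\eps^{d+1}},
\]
so that $\Cost_n(T)=\sum_e w(e)\mu_n(T[e])$. For $S\subseteq V$, $\partial S$ is the set of edges with exactly one end in $S$. For a partition $\cP$ of $V$, $\cut(\cP)$ is the set of edges between different classes. All arguments take place on the almost sure event on which Lemma~\ref{lem:graph} holds and $\hat p_n$ converges, and for sufficiently large $n$.

\subsection{Basic ideas}

\emph{First step: Write the cost as an integral of cuts.}
Let $\cP_t(T)$ consist of the maximal clusters of mass at most $t$, or of the singletons if $t<1/n$. An edge is cut by $\cP_t(T)$ exactly if $\mu_n(T[e])>t$. This gives the decomposition used by Charikar and Chatziafratis (2017),
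\begin{equation}\label{eq:levels}
\Cost_n(T)=\int_0^1w\big(\cut(\cP_t(T))\big)\,dt .
\end{equation}
At each level we pass from cuts to perimeters. The levels below $t$ can be completed at cost $O(t^{1-1/d})$, so the small scales do not affect the limit.

\emph{Second step: Find a cluster that is almost right.}
For large $\beta$ we compare an optimal tree with the tree that first splits along a valley. This shows that one cluster contains all but a fraction of a given density cluster, and that the fraction is exponentially small in $\beta$.

\emph{Third step: Remove the exceptional points.}
For fixed $\beta$ that fraction could still consist of order $n$ points. We reattach the exceptional points in a small ball lower in the tree. Optimality and an isoperimetric inequality then make their mass decay along a sequence of shrinking balls, as in the iteration of De Giorgi (1957). At the end a single vertex can be moved.

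\subsection{Properties of the neighborhood graphs}

\begin{lemma}[Sample and radii]\label{lem:graph}
Almost surely the following holds, with uniform error terms.
\begin{enumerate}
\item[(a)] There is a measurable map $\pi=\pi_n:D\to V$ with $|\pi(z)-z|=o(\eps)$ and $\mu(\pi^{-1}(x))=(1+o(1))/n$.
\item[(b)] For $x\in D$ and $\eps\le\ell\le1$ we have $c\ell^d\le\mu_n(B(x,\ell))\le C\ell^d$.
\item[(c)] Distinct $x,y\in V$ with $|x-y|\le(1-o(1))\eps\rho(x)$ are adjacent. All edges have length at most $C\eps$. If $\dist(x,\partial D)\ge C\eps$, the edges at $x$ have length at most $(1+o(1))\eps\rho(x)$. All degrees lie between $cn\eps^d$ and $Cn\eps^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity, $c\ell^d\le\mu(B(x,\ell))\le C\ell^d$ for $x\in D$ and $\ell\le1$. Choose $\theta_n\to0$ with $n(\theta_n\eps)^d/\log n\to\infty$. The Voronoi cells in $D$ of a maximal $\theta_n\eps$-separated subset have diameter at most $2\theta_n\eps$ and measure at least $c(\theta_n\eps)^d$. By the Chernoff bound and the Borel--Cantelli lemma, every cell $Z$ contains $(1+o(1))n\mu(Z)$ sample points. Divide $Z$ into that many parts of equal measure and map one part to each point. This proves (a).

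It follows that $\mu_n(B(x,\ell))=\mu(B(x,\ell))+o(\ell^d)$ uniformly for $\ell\ge c\eps$, which gives (b). Since $k_n/n=\eta_d\eps^d$, it also follows that the distance from $x$ to its $k_n$-th neighbor lies between $(1-o(1))\eps\rho(x)$ and $C\eps$, and equals $(1+o(1))\eps\rho(x)$ if $B(x,C\eps)\subseteq D$. Applying this to both ends of a pair and using the uniform continuity of $\rho$ gives (c) for the kNN graphs. For the $r$-graph only the degrees need checking, and they follow from the same estimate.
\end{proof}

\begin{lemma}[Lower bounds on cuts]\label{lem:iso}\leavevmode
\begin{enumerate}
\item[(a)] Let $Q\subseteq D$ be convex, $\ell\ge\eps$, and $\cP$ a partition of $V$. Let $F$ be the set of edges in $\cut(\cP)$ with both ends within distance $\eps$ of $Q$. The pairs $(z,z')\in Q^2$ with $|z-z'|\le\ell$ whose images under $\pi$ lie in different classes have $\mu\otimes\mu$-measure at most $C\ell^{d+1}\|F\|$.
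\item[(b)] There is a constant $s_0>0$ such that every $S\subseteq V$ of mass $s\le s_0$ satisfies
\[
\|\partial S\|\ge c\,s/\max\{\eps,s^{1/d}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There is $c_1>0$ such that points at distance at most $c_1\eps$ have equal or adjacent images. Divide the segment from $z$ to $z'$ into $M=\lceil\ell/(c_1\eps)\rceil$ equal steps $(z_i,z_{i+1})$. For the pairs in question, some step is mapped to an edge of $F$. The steps with this property form a set of Lebesgue measure at most $C\,\#F/n^2$. For each $i$, the linear map $(z,z')\mapsto(z_i,z_{i+1})$ has determinant $M^{-d}$. So the pairs have measure at most $CM^{d+1}\#F/n^2\le C\ell^{d+1}\|F\|$.

(b) Let $\ell=\max\{\eps,C_1s^{1/d}\}$. For large $C_1$ and small $s_0$ we have $\ell\le1$ and $\mu(B(z,\ell))\ge2\mu(\pi^{-1}(S))$ for all $z\in D$. Then (a) with $Q=D$ gives $cs\ell^d\le C\ell^{d+1}\|\partial S\|$.
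\end{proof}

\begin{lemma}[A cheap tree]\label{lem:cheap}
Every $U\subseteq V$ of mass $s$ carries a tree $T$ with $\sum_{e\subseteq U}\|e\|\,\mu_n(T[e])\le Cs^{2-1/d}$. In particular, $\Opt_n\le C\max_ew_e$.
\end{lemma}

\begin{proof}
We use randomly shifted grids as in Arora (1998). Take nested cubic grids of side lengths $\ell=\eps,2\eps,4\eps,\dots$, up to the first one exceeding the diameter of $D$, with a common uniform shift. The clusters are $U$, the singletons, and the non-empty intersections of $U$ with the cubes. The grid of side $\ell$ cuts a given edge with probability at most $C\eps/\ell$, and its clusters have mass at most $\min\{s,C\ell^d\}$. Considering the coarsest grid that cuts $e$, if there is one, we get
\[
\mathbb E\,\mu_n(T[e])\le C\sum_\ell\frac\eps\ell\min\{s,\ell^d\}\le C\eps s^{1-1/d}.
\]
The last step sums two geometric series and uses $d\ge2$. By the degree bound, the edges inside $U$ have $\|\cdot\|\le Cs/\eps$. So some shift has the required cost.
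\end{proof}

\subsection{The limit for a fixed exponent}

In this subsection constants may also depend on $\beta$, so $c\le w_e\le C$. We say that partitions $\cP_n$ of $V$ \emph{converge} to a partition $\cP$ of $D$ if the classes can be numbered, allowing empty ones, so that the preimage under $\pi_n$ of the $i$-th class of $\cP_n$ converges in $L^1$ to the $i$-th class of $\cP$ for every $i$.

We use two known facts. For a bounded open convex set $O$ and $E\subseteq O$ put
\[
J_\eps(E)=\eps^{-d-1}\iint_{z,z'\in O,\ |z-z'|\le\eps}|1_E(z)-1_E(z')|\,dz\,dz' .
\]
\begin{itemize}
\item[(F1)] Let $\eps\to0$. If $J_\eps(E_\eps)$ is bounded, then the sets $E_\eps$ are relatively compact in $L^1$. If $E_\eps\to E$, then $\liminf J_\eps(E_\eps)$ is at least $2\sigma$ times the perimeter of $E$ in $O$ (Ponce, 2004; Garc\'ia Trillos and Slep\v{c}ev, 2016, Theorem 4.1).
\item[(F2)] If $E$ has finite perimeter and normal $\nu$, then for $v\in\R^d$ and Borel $\psi\ge0$,
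\[
\int_{D\cap(D-v)}\psi(z)|1_E(z+v)-1_E(z)|\,dz\le\int_{\partial^*E}|\langle v,\nu(y)\rangle|\int_0^1\psi(y-tv)\,dt\,d\mathcal H^{d-1}(y).
\]
This follows by slicing along lines parallel to $v$ (Ambrosio et al., 2000, Section 3.11).
\end{itemize}

\begin{lemma}[Flat partitions]\label{lem:flat}\leavevmode
\begin{enumerate}
\item[(a)] If $\|\cut(\cP_n)\|$ is bounded, then a subsequence of $\cP_n$ converges.
\item[(b)] If $\cP_n$ converges to $\cP$, then $\liminf w(\cut(\cP_n))\ge\Per(\cP)$.
\item[(c)] Let $\Per(\cP)<\infty$. For each $x\in V$ draw $z_x$ independently from $\mu$ conditioned on $\pi^{-1}(x)$, and let $\cP_n$ group the vertices by the class of $z_x$. Then $\limsup\mathbb E\,w(\cut(\cP_n))\le\Per(\cP)$, where the expectation is over the $z_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Number the classes by decreasing mass. The preimage $E$ of each class has $J_{c_1\eps}(E)\le C\|\cut(\cP_n)\|$. By (F1) and a diagonal argument, all preimages converge along a subsequence to sets that are disjoint up to null sets. We must check that these cover $D$. Fix $s\le s_0$. Classes with index above $1/s$ have mass at most $s$. Once $\eps\le s^{1/d}$, Lemma~\ref{lem:iso}(b) shows that the total mass of the classes of mass at most $s$ is at most
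\begin{equation}\label{eq:dust}
Cs^{1/d}\|\cut(\cP_n)\| .
\end{equation}
Letting $s\to0$ proves the claim.

(b) Let $U_n$ be classes whose preimages converge to $E$. Let $O$ be an open cube in $D$ and $\rho_O<\inf_O\rho$. Points of $O$ at distance at most $\eps\rho_O$ have equal or adjacent images, and $\pi^{-1}(x)$ has Lebesgue measure $(1+o(1))/(np(x))$. So the edges of $\partial U_n$ with both ends in $\pi(O)$ have $w(\cdot)$ at least
\[
(1-o(1))\,\frac{\rho_O^{d+1}\inf_Op^{2+\beta}}{2\sigma}\,J_{\eps\rho_O}\big(\pi^{-1}(U_n)\cap O\big).
\]
Apply (F1) and sum over finitely many small cubes with disjoint closures. Such cubes exhaust the perimeter of $E$, and $p$ is uniformly continuous. Hence $\liminf w(\partial U_n)\ge\int_{\partial^*E}\varphi\,d\mathcal H^{d-1}$, with the value $\infty$ if the perimeter is infinite. Now sum over the classes with the factor $1/2$ and use Fatou's lemma.

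(c) The density of $z_x$ is $(1+o(1))np$ on $\pi^{-1}(x)$. Therefore
\[
\mathbb E\,w(\cut(\cP_n))\le\frac{1+o(1)}{4\sigma\eps^{d+1}}\sum_{E\in\cP}\iint\psi_v(z)\,|1_E(z+v)-1_E(z)|\,dz\,dv,
\]
where $\psi_v(z)=p(z)^{2+\beta}$ if $z,z+v\in D$ have adjacent images, and $\psi_v(z)=0$ otherwise. Apply (F2). For $y\in\partial^*E$ and $t\in[0,1]$, Lemma~\ref{lem:graph}(c) shows that $\psi_v(y-tv)\neq0$ forces $|v|\le R$. Here $R=(1+o(1))\eps\rho(y)$ if $\dist(y,\partial D)\ge C\eps$, and $R=C\eps$ otherwise. The integral over $v$ is
\[
\int_{|v|\le R}|\langle v,\nu\rangle|\,dv=2\sigma R^{d+1},
\]
which is twice the cap integral of Maier et al.\ (2013). We obtain $(1+o(1))\Per(\cP)$, plus $C$ times the area of the interfaces within $C\eps$ of $\partial D$. That area tends to zero, since the interfaces have finite total area and lie in the interior of $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
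\emph{Compactness and lower bound.}
Let $\Cost_n(T_n)$ be bounded. The integrand in \eqref{eq:levels} is non-increasing, so its value at $t$ is at most $\Cost_n(T_n)/t$. By Lemma~\ref{lem:flat}(a), every subsequence has a further subsequence along which $\cP_t(T_n)$ converges to some $\cP_t$ for all rational $t$. The indicator that two points lie in the same class then converges in $L^1(\mu\otimes\mu)$. So nestedness passes to the limit, as does the bound on the masses, and $H=(\cP_t)$ is a hierarchy.

Up to an error $1/M$, both $u_n$ and $u_H$ equal $1/M$ times the number of levels $j/M$, $1\le j<M$, at which the two points are in different classes. Hence $u_n\to u_H$ in $L^1$. Moreover, monotonicity and Lemma~\ref{lem:flat}(b) give $\liminf\Cost_n(T_n)\ge\frac1M\sum_{j<M}\Per(\cP_{j/M})$ along this subsequence. Letting $M\to\infty$,
\begin{equation}\label{eq:liminf}
\liminf\Cost_n(T_n)\ge\CostLim(H).
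\end{equation}

\emph{Upper bound.}
Let $H=(\cP_t)$ be any hierarchy of finite cost and fix $M$. Apply Lemma~\ref{lem:flat}(c) to the partitions $\cP_{j/M}$, $1\le j<M$, with the same points $z_x$. This gives nested partitions $\cP_{n,j}$ of $V$. A class of $\cP_{n,j}$ has expected mass at most $(1+o(1))j/M$, and the variances of the masses of its classes sum to at most $1/n$. By Chebyshev's inequality, with probability $1-o(1)$ all classes of $\cP_{n,j}$ have mass at most $(j+1)/M$, for every $j$.

On this event, form a tree from $V$, all these classes, and the trees of Lemma~\ref{lem:cheap} on the classes of $\cP_{n,1}$. An edge cut by exactly $j\ge1$ of the partitions lies in a cluster of mass at most $(j+2)/M$. Thus
\[
\Opt_n\le\frac1M\sum_{j<M}w(\cut(\cP_{n,j}))+\frac2Mw(\cut(\cP_{n,1}))+CM^{-(1-1/d)} .
\]
Conditioning on the event increases the expectation of the right hand side by a factor of at most $1+o(1)$. Since $\Per(\cP_t)$ is non-increasing, we conclude that
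\[
\limsup\Opt_n\le\CostLim(H)+2\int_0^{1/M}\Per(\cP_t)\,dt+CM^{-(1-1/d)} .
\]
Letting $M\to\infty$ gives $\limsup\Opt_n\le\inf\CostLim$.

\emph{Conclusion.}
By Lemma~\ref{lem:cheap}, $\Opt_n$ is bounded. Apply \eqref{eq:liminf} to arbitrary subsequences of trees with $\Cost_n(T_n)/\Opt_n\to1$. Together with the upper bound, this shows that the infimum is finite, that $\Opt_n$ converges to it, and that each limit hierarchy attains it. It is positive because \eqref{eq:dust} with $s=s_0$ gives $\|\cut(\cP_{s_0}(T))\|\ge c$ for every tree.
\end{proof}

\subsection{Optimal trees for large exponents}

From here on the constants do not depend on $\beta$. For a non-empty connected set $A\subseteq\{h\ge\lambda\}$ and $t\le\lambda$, let $A_t$ be the component of $\{h\ge t\}$ containing $A$.

\begin{proposition}\label{prop:key}
There are $K=K(d)$ and a constant $r_0>0$ with the following property. Let $\delta>0$ and $0<r\le r_0$ be such that $|h(x)-h(y)|\le\delta$ whenever $|x-y|\le r$. Then for all large $n$ the following holds simultaneously for all $\beta\ge\delta^{-1}\log(1/r)$, all optimal trees $T$, all $\lambda$ and all non-empty connected $A\subseteq\{h\ge\lambda\}$. There is a cluster $U\in T$ with
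\[
A\cap V\subseteq U,\qquad \mu_n(U\setminus A_{\lambda-K\delta})\le2r^{d+1}<\mu_n(U\cap A_{\lambda-K\delta}).
\]
In particular, $T$ separates any two sets that are $K\delta$-apart.
\end{proposition}

Optimality is used only through the next two lemmas. The first is a quantitative form of the argument by which Dasgupta (2016) shows that an optimal tree begins by splitting a disconnected graph.

\begin{lemma}[Splitting]\label{lem:split}
If $T$ is optimal and $W\subseteq V$, then
\[
\sum_{e\subseteq W}w(e)\mu_n(T[e]\setminus W)+\sum_{e\subseteq V\setminus W}w(e)\mu_n(T[e]\cap W)+\sum_{e\in\partial W}w(e)\mu_n(T[e])\le w(\partial W).
\]
\end{lemma}

\begin{proof}
Compare $T$ with the tree consisting of $V$ and the non-empty sets $U\cap W$ and $U\setminus W$, $U\in T$. In this tree the three kinds of edges lie in the clusters $T[e]\cap W$, $T[e]\setminus W$ and $V$, respectively.
\end{proof}

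For the second lemma fix a cluster $U_0\in T$ and define
\[
f(x)=\mu_n\big(T[U_0\cup\{x\}]\big),\qquad F=\{e:T[e]\supsetneq U_0\}.
\]
For $\tau\ge\mu_n(U_0)$, the set $\{f\le\tau\}$ is the largest cluster of mass at most $\tau$ containing $U_0$. If $e=\{x,y\}$ and $f(x)>f(y)$, then $T[e]=T[U_0\cup\{x\}]$. Indeed, $T[e]$ meets $T[U_0\cup\{y\}]$ without being contained in it, so it contains $U_0$. Such an edge therefore belongs to $F$ and has $\mu_n(T[e])=f(x)$.

\begin{lemma}[Reattaching]\label{lem:graft}
Let $T$ be optimal, $\tau\ge\mu_n(U_0)$ and $S\subseteq\{f>\tau\}$. Let $\Gamma$ be a set of edges that includes all edges between $S$ and $\{f>\tau\}\setminus S$. Then
\[
\sum_{\substack{e=\{x,y\}\notin\Gamma\\ x\in S,\ f(x)>f(y)}}w(e)\,(f(x)-\tau)\le\mu_n(S)\,w(F)+w(\Gamma).
\]
\end{lemma}

\begin{proof}
Let $U_*=\{f\le\tau\}$. We remove $S$ from the tree and reattach it as a sibling of $U_*$. Formally, $T'$ consists of the non-empty sets among the following, where $U$ runs through $T$: the sets $U\cup S$ for $U\supseteq U_*$, the sets $U\setminus S$ for $U$ not strictly containing $U_*$, and all sets $U\cap S$. Any two of these are nested or disjoint, so $T'$ is a tree.

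We compare $\mu_n(T'[e])$ with $\mu_n(T[e])$. For $e\in\Gamma$ the increase is at most $1$. An edge disjoint from $S$ has no increase unless $T[e]\supsetneq U_*$, in which case $e\in F$ and the increase is at most $\mu_n(S)$. An edge inside $S$ has no increase. Each edge in the sum belongs to $F$ and lies in $U_*\cup S$, so its value changes from $f(x)$ to at most $\tau+\mu_n(S)$. The sum includes all edges between $S$ and $U_*$ that are not in $\Gamma$, so every edge is accounted for. The claim follows from $\Cost_n(T')\ge\Cost_n(T)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Put $\Lambda=e^{\beta\delta}\ge1/r$ and $g=r^{d+1}\ge\Lambda^{-d-1}$. We take $r_0$ so small that $\Lambda\ge2$ and that each constant below can be absorbed in one factor $1/r\le\Lambda$. Choose an integer $J=J(d)\ge d+4$ such that
\begin{equation}\label{eq:J}
2^{(j-d-6)/d-d-9}>j^4\qquad\text{for all }j\ge J,
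\end{equation}
and set $K=J+2d+9$. Let $n$ be so large that $1/n\le g$, that $\eps$ and all edge lengths are at most $r/8$, and that $|\log\hat p_n-h|\le\delta$ on $V$. None of these conditions involves $\beta$. They imply, for every $z\in D$,
\begin{equation}\label{eq:weights}
\Lambda^{-2}\le w_e\,e^{-\beta h(z)}\le\Lambda^2\qquad\text{if both ends of $e$ lie in }B(z,r).
\end{equation}

\emph{Step 1: A cheap cut around $A$.}
Let $Z=A_{\lambda-(K-1)\delta}$, and consider the sets $W=\{x\in V:\dist(x,Z)\le s\}$ for $s\in[0,r/2]$. The set of all edges has $\|\cdot\|\le C/\eps$, and each edge lies in $\partial W$ only for $s$ in an interval of length $C\eps$. We can therefore fix $s$ with $\|\partial W\|\le C/r\le\Lambda^2$. By convexity of $D$ and the choice of $r$, the set $W$ is contained in $A_{\lambda-K\delta}$ and contains $V\cap B(x,r)$ for every $x\in A$.

Let $e\in\partial W$, let $y$ be its end outside $W$, and let $z$ be a point of the compact set $Z$ nearest to $y$. Then $h(z)=\lambda-(K-1)\delta$, since otherwise an initial piece of the segment from $z$ to $y$ would belong to $Z$. Both ends of $e$ lie in $B(z,r)$. By \eqref{eq:weights},
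\begin{equation}\label{eq:valley}
w(\partial W)/g\le e^{\beta\lambda}\Lambda^{d+6-K}.
\end{equation}

\emph{Step 2: A cluster containing almost all points near $A$.}
Let $\cP$ be the partition of $V$ into the maximal clusters $U$ with $\mu_n(U\setminus W)\le g$. By Lemma~\ref{lem:split}, the edges of $\cut(\cP)$ inside $W$ have $w(\cdot)\le w(\partial W)/g$. Fix $x\in A$. By \eqref{eq:weights} and \eqref{eq:valley}, the edges of $\cut(\cP)$ inside $B(x,r)$ have $\|\cdot\|\le\Lambda^{d+8-K}$.

Apply Lemma~\ref{lem:iso}(a) with $Q=D\cap B(x,2r/3)$ and $\ell=4r/3$. Consider the class whose preimage covers the most of $Q$, and let $b$ be the measure of the rest of $Q$. The pairs in $Q^2$ with different classes have measure at least $\mu(Q)b\ge cr^db$. Hence $b\le C\Lambda^{2d+8-K}$. All sample points in $B(x,r/2)$ have their preimages in $Q$, so this class $U_0$ satisfies
\begin{equation}\label{eq:start}
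\mu_n\big(B(x,r/2)\setminus U_0\big)\le\Lambda^{2d+9-K}=\Lambda^{-J}\le g .
\end{equation}
If $x,x'\in A$ and $|x-x'|\le r/4$, the balls of radius $r/2$ around them share mass at least $cr^d>3g$. So $U_0$ is locally constant as a function of $x$. As $A$ is connected, \eqref{eq:start} holds with the same $U_0$ for all $x\in A$. It also follows that $\mu_n(U_0\cap W)>2g$.

Define $f$ and $F$ with this $U_0$. By maximality, every cluster strictly containing $U_0$ has mass more than $g$ outside $W$. It also has mass more than $g$ inside $W$. Lemma~\ref{lem:split} and \eqref{eq:valley} give
\begin{equation}\label{eq:F}
w(F)\le w(\partial W)/g\le e^{\beta\lambda}\Lambda^{-J}.
\end{equation}

\emph{Step 3: Iteration.}
Fix $x_0\in A\cap V$. For $j\ge J$ let
\[
R_j=\frac r4+\frac rj,\qquad\tau_j=\mu_n(U_0)+\frac g2-\frac gj,\qquad m_j=\mu_n\big(\{f>\tau_j\}\cap B(x_0,R_j)\big).
\]
By \eqref{eq:start}, $m_J\le\Lambda^{-J}$. We claim that
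\begin{equation}\label{eq:ind}
m_j\le\Lambda^{-j}\quad\text{and}\quad\Lambda^{-j}>\eps^d\Lambda^{-d-6}\qquad\text{imply}\qquad m_{j+1}\le\Lambda^{-j-1}.
\end{equation}

For $R\in[R_{j+1},R_j]$ put $S=\{f>\tau_j\}\cap B(x_0,R)$ and $S'=\{f>\tau_{j+1}\}\cap B(x_0,R)$. Let $\Gamma$ be the set of edges from $S$ to vertices outside $B(x_0,R)$. The edges with an end in $\{f>\tau_j\}\cap B(x_0,R_j)$ have $\|\cdot\|\le Cm_j/\eps$, and each belongs to $\Gamma$ only for $R$ in an interval of length $C\eps$. So we can fix $R$ with
\[
\|\Gamma\|\le\frac{Cm_j}{R_j-R_{j+1}}\le\frac{Cj^2m_j}{r}.
\]
An edge $\{x,y\}\in\partial S'\setminus\Gamma$ with $x\in S'$ has $y\in B(x_0,R)$, and hence $f(x)>\tau_{j+1}\ge f(y)$. Lemma~\ref{lem:graft} with $\tau=\tau_j$ therefore yields
\[
(\tau_{j+1}-\tau_j)\,w(\partial S')\le m_j\,w(F)+2w(\Gamma).
\]
We divide by $e^{\beta h(x_0)}\ge e^{\beta\lambda}$ and use \eqref{eq:weights} and \eqref{eq:F} to obtain
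\[
\|\partial S'\|\le\frac{C\Lambda^4j^4m_j}{gr}\le\Lambda^{d+7-j}j^4 .
\]
Suppose that $m_{j+1}>\Lambda^{-j-1}$. Then $\Lambda^{-j-1}<\mu_n(S')\le m_j\le s_0$. The bound in Lemma~\ref{lem:iso}(b) is increasing in the mass, and both $\eps$ and $\Lambda^{-(j+1)/d}$ are at most $\Lambda^{-(j-d-6)/d}$. Thus
\[
\|\partial S'\|\ge\Lambda^{-j-2+(j-d-6)/d}.
\]
The last two displays contradict \eqref{eq:J}. This proves \eqref{eq:ind}. By induction there is $j\ge J$ with
\begin{equation}\label{eq:end}
m_j\le\eps^d\Lambda^{-d-6}.
\end{equation}

\emph{Step 4: Moving a single vertex.}
Take $j$ as in \eqref{eq:end} and suppose that $f(x_0)>\mu_n(U_0)+g$. Apply Lemma~\ref{lem:graft} with $\tau=\tau_j$ and $S=\{x_0\}$, and let $\Gamma$ be the set of edges from $x_0$ to $\{f>\tau_j\}$. The vertex $x_0$ has at least $cn\eps^d$ neighbors, all in $B(x_0,R_j)$, and $\#\Gamma\le nm_j$. So at least half of the edges at $x_0$ appear in the sum, each with $f(x_0)-\tau_j\ge g/2$. Multiplying the inequality of the lemma by $n\eps e^{-\beta h(x_0)}$ and using \eqref{eq:weights}, \eqref{eq:F} and \eqref{eq:end}, we get
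\[
cg\Lambda^{-2}\le\eps\Lambda^{-J}+C\Lambda^{-d-4}.
\]
The left side is at least $c\Lambda^{-d-3}$ and the right side is at most $C\Lambda^{-d-4}$. This is impossible for small $r_0$.

Hence the cluster $U=\{f\le\mu_n(U_0)+g\}$ contains $A\cap V$. It contains $U_0$ and exceeds it by mass at most $g$, so $\mu_n(U\setminus W)\le2g<\mu_n(U\cap W)$. Since $W\subseteq A_{\lambda-K\delta}$, this is the main assertion.

Finally let $A$ and $A'$ be $K\delta$-apart, with clusters $U$ and $U'$. Inside $A_{\lambda-K\delta}$, the cluster $U$ has mass more than $2g$ and $U'$ has mass at most $2g$. So $U\not\subseteq U'$, and by symmetry $U'\not\subseteq U$. The two clusters are therefore disjoint.
\end{proof}

\subsection{The main theorems on the cluster tree}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Let $\beta_n\to\infty$ and let $A$ be a component of $\{h\ge\lambda\}$. As $t\uparrow\lambda$, the compact connected sets $A_t$ decrease to a connected subset of $\{h\ge\lambda\}$ containing $A$, that is, to $A$. For any $\delta>0$ and all sufficiently small $r$, Proposition~\ref{prop:key} applies for large $n$. With the strong law of large numbers it gives, almost surely,
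\[
\limsup\mu_n(T_n[A]\setminus A)\le2r^{d+1}+\mu(A_{\lambda-K\delta}\setminus A).
\]
Letting $r$ and then $\delta$ tend to zero along sequences proves recovery. If $A'$ is another component of $\{h\ge\lambda\}$, then $A'\not\subseteq A_{\lambda-K\delta}$ for small $\delta$. So the two sets are $K\delta$-apart, and Hartigan consistency follows.

For the second part we restrict to a subsequence with bounded $\beta_n$, and let constants depend on $p$ and on this bound. Then $c\le w_e\le C$ and $\Opt_n\le C$. Fix a non-degenerate compact interval inside $(\min h,\max h)$ and choose rational levels $\lambda_1<\dots<\lambda_N$ in it. Let $A^i$ be the component of $\{h\ge\lambda_i\}$ containing a fixed maximizer of $h$. Then $c\le\mu(A^i)\le1-c$, so by the relative isoperimetric inequality each $A^i$ has perimeter at least $c$ in the interior of $D$. These constants do not depend on $N$. The relative boundaries of the $A^i$ lie in the disjoint compact sets $\{h=\lambda_i\}$. Hence the partition $\cP$ of $D$ generated by $A^1\supseteq\dots\supseteq A^N$ has interface area at least $cN$.

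Suppose that $T_n$ recovers the cluster tree. Since $A^i$ is closed and $\mu_n(A^i)\to\mu(A^i)$, the sets $\pi_n^{-1}(A^i\cap V)$ converge to $A^i$ in $L^1$. By recovery, so do the sets $\pi_n^{-1}(T_n[A^i])$. The partitions $\cP_n$ generated by the nested clusters $T_n[A^i]$ thus converge to $\cP$. Lemma~\ref{lem:flat}(b) with $\beta=0$ gives $\liminf\|\cut(\cP_n)\|\ge cN$. Each edge $e$ of this cut leaves some $T_n[A^i]$, so $\mu_n(T_n[e])\ge\mu_n(A^N)\ge c$. Therefore $\liminf\Cost_n(T_n)\ge cN$, and $N$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comb}]
Densities with $L$-Lipschitz logarithm are bounded above and below in terms of $D$ and $L$, so the constants are uniform in $N$. Let $T$ separate $A$ and $A'$, and put $U=T[A]$. Then $\mu_n(U)\ge c$, and $U$ contains no point of $A'$.

Consider pairs $(z,z')$ with $|z-z'|\le2/N$ such that $z_1$ lies in the middle half of $I_i$ and $z_1'$ in the middle half of $I_{i+1}$ for some even $i$, and all other coordinates of both points lie in $[1/3,2/3]$. These pairs have measure at least $cN^{-d}$. For large $n$ they satisfy $\pi(z)\in U$ and $\pi(z')\notin U$. Lemma~\ref{lem:iso}(a) with $\ell=2/N$ gives $\|\partial U\|\ge cN$.

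Every $e\in\partial U$ has $T[e]\supseteq U$. For large $n$ and $\beta\le b$, all weights lie between $\frac12e^{\beta(h_0-a)}$ and $2e^{\beta h_0}$. Hence $\Cost_n(T)\ge cNe^{\beta(h_0-a)}$, whereas $\Opt_n\le Ce^{\beta h_0}$ by Lemma~\ref{lem:cheap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
For the upper bound take $r=1/\beta$ and $\delta=(\log\beta)/\beta$. For large $\beta$ we have $r\le r_0$ and $Lr\le\delta$, and $\beta=\delta^{-1}\log(1/r)$. Proposition~\ref{prop:key} gives $a(\beta)\le K(\log\beta)/\beta$.

For the lower bound we use the combs, with $a=L/(8N)$. By Proposition~\ref{prop:comb}, $a(\beta)\ge a/2$ whenever $cNe^{-\beta a}>1$. For fixed $\beta$ this holds for large $N$, so $a(\beta)>0$. For large $\beta$ choose $N$ such that $(\log\beta)/(4\beta)\le a\le(\log\beta)/(2\beta)$. Then $Ne^{-\beta a}\ge L\sqrt\beta/(4\log\beta)$, which tends to infinity. Hence $a(\beta)\ge(\log\beta)/(8\beta)$ for all large $\beta$.
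\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM}, 45, 1998.

M.~Charikar and V.~Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. In \emph{SODA}, 2017.

K.~Chaudhuri, S.~Dasgupta, S.~Kpotufe, and U.~von Luxburg. Consistent procedures for cluster tree estimation and pruning. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn, and C.~Mathieu. Hierarchical clustering: Objective functions and algorithms. \emph{J. ACM}, 66, 2019.

R.~Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21, 2006.

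S.~Dasgupta. A cost function for similarity-based hierarchical clustering. In \emph{STOC}, 2016.

E.~Davis and S.~Sethuraman. Consistency of modularity clustering on random geometric graphs. \emph{Ann. Appl. Probab.}, 28, 2018.

E.~De Giorgi. Sulla differenziabilit\`a e l'analiticit\`a delle estremali degli integrali multipli regolari. \emph{Mem. Accad. Sci. Torino}, 3, 1957.

J.~Eldridge, M.~Belkin, and Y.~Wang. Beyond Hartigan consistency: Merge distortion metric for hierarchical clustering. In \emph{COLT}, 2015.

N.~Garc\'ia Trillos. Variational limits of $k$-NN graph-based functionals on data clouds. \emph{SIAM J. Math. Data Sci.}, 1, 2019.

N.~Garc\'ia Trillos and D.~Slep\v{c}ev. Continuum limit of total variation on point clouds. \emph{Arch. Ration. Mech. Anal.}, 220, 2016.

N.~Garc\'ia Trillos, D.~Slep\v{c}ev, J.~von Brecht, T.~Laurent, and X.~Bresson. Consistency of Cheeger and ratio graph cuts. \emph{JMLR}, 17, 2016.

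J.~A. Hartigan. Consistency of single linkage for high-density clusters. \emph{J. Amer. Statist. Assoc.}, 76, 1981.

M.~Maier, U.~von Luxburg, and M.~Hein. How the result of graph clustering methods depends on the construction of the graph. \emph{ESAIM Probab. Stat.}, 17, 2013.

A.~C. Ponce. A new approach to Sobolev spaces and connections to $\Gamma$-convergence. \emph{Calc. Var. Partial Differential Equations}, 19, 2004.

A.~Roy and S.~Pokutta. Hierarchical clustering via spreading metrics. \emph{JMLR}, 18, 2017.
\par}

\end{document}
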